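# A Short Convergence Proof for Sparse Reconstruction by Separable Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SpaRSA algorithm of Wright, Nowak, and Figueiredo minimizes the sum of a smooth function and a regularizer, and accepts a step by comparing it with the largest of several recent objective values. Its convergence theorem states that every accumulation point is critical, provided that the smooth term has a Lipschitz gradient, the regularizer is convex and finite valued, and the objective is bounded below. We give a short, self-contained proof of this theorem under the same hypotheses. The earlier proofs that we know first show that the steps vanish, and then pass to the limit in the optimality conditions of the subproblems. Our proof needs neither stage. It compares objective values with the value at an arbitrary point, and shows directly that each accumulation point minimizes the objective plus a quadratic centered at that point. The only analytic tools are the quadratic error bound for a function with Lipschitz gradient, the continuity of the objective, and the convergence of a bounded monotone sequence.**

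***Index Terms*—Sparse Approximation, Proximal Gradient Methods, Nonmonotone Line Search, Convergence.**

## I. Introduction

### A. Problem Formulation

This paper concerns the convergence of an algorithm for the problem

$$\min_{\mathbf{x}\in\mathbb{R}^n}\quad \phi(\mathbf{x}) := f(\mathbf{x})+\tau\,c(\mathbf{x}), \tag{1}$$

in which $\tau>0$, the function $f$ is smooth but need not be convex, and the regularizer $c$ may be nonsmooth. The best known instance is least squares with an $\ell_1$ penalty.

The SpaRSA algorithm of Wright, Nowak, and Figueiredo [12] moves from a point $\mathbf{x}$ to a candidate

$$\mathbf{x}^+\in\arg\min_{\mathbf{z}}\ (\mathbf{z}-\mathbf{x})^T\nabla f(\mathbf{x})+\frac{\alpha}{2}\|\mathbf{z}-\mathbf{x}\|^2+\tau\,c(\mathbf{z}), \tag{2}$$

where $\alpha>0$ and $\|\cdot\|$ is the Euclidean norm. At iteration $t$, the candidate is accepted if its objective value lies sufficiently far below the *reference value*

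$$R_t:=\max\{\phi(\mathbf{x}^i):\ \max(t-M,0)\le i\le t\}, \tag{3}$$

where $M\ge 0$ is a fixed integer. The main theorem of [12] says that all accumulation points of the iterates are critical when $\nabla f$ is Lipschitz, $c$ is convex and finite valued, and $\phi$ is bounded below. The difficulty is that $\phi(\mathbf{x}^t)$ may increase, while $R_t$ may stay constant for several iterations.

### B. Overview of the Proposed Approach

Under the hypotheses just listed, we show that there are constants $C$ and $K$ such that, for every $t$ and **every point $\mathbf{z}$**,

$$R_t\ \le\ \phi(\mathbf{z})+C\|\mathbf{z}-\mathbf{x}^t\|^2+K^{M+1}(R_t-R_{t+M+1}). \tag{4}$$

The reason is as follows. If some $\mathbf{z}$ near $\mathbf{x}^t$ has a value well below $R_t$, then the next iterate captures a fraction $1/K$ of this gap. Each later iterate keeps a fraction $1/K$ of the gap left by its predecessor. After $M+1$ iterations the maximum in (3) involves only these new iterates, so it must have dropped.

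The sequence $\{R_t\}$ converges, so the last term in (4) tends to zero. Since $\phi(\mathbf{x}^t)\le R_t$, any accumulation point $\bar{\mathbf{x}}$ satisfies

$$\phi(\bar{\mathbf{x}})\le\phi(\mathbf{z})+C\|\mathbf{z}-\bar{\mathbf{x}}\|^2\quad\text{for all }\mathbf{z}. \tag{5}$$

The quadratic term has zero gradient at $\bar{\mathbf{x}}$, so $\bar{\mathbf{x}}$ is critical.

### C. Related Work

The reference value (3) is due to Grippo, Lampariello, and Lucidi [5], and the proof in [12] adapts their analysis. It selects an index $\ell(t)$ attaining the maximum in (3), and proves by induction on $j$ that the steps and objective values at the indices $\ell(t)-j$ have limits. It deduces that all steps vanish, and then takes limits of subgradients.

That induction infers closeness of objective values from closeness of iterates. It therefore tacitly uses uniform continuity of $\phi$, which the hypotheses do not supply when the iterates are unbounded. Kanzow and Mehlitz [8], working with more general $f$ and $c$, assume uniform continuity on a sublevel set explicitly.

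Azmi and Bernreuther [1] give a proof for convex $c$ that avoids this assumption. They show that the gradient mapping, a scaled version of the step, vanishes along a subsequence tied to the maxima in (3). They then use its Lipschitz continuity and its monotonicity in $\alpha$ to show that it grows by at most a constant factor per iteration. Dai [4] used an argument of this kind for smooth problems.

The closest work is that of Jia and Wang [7], who allow nonconvex $c$ and a locally Lipschitz gradient. Their convergence theorem [7, Theorem 4.1] retains the induction of [5], with continuity replaced by a bound on the increase of $\phi$ in one step. Such a bound also appears in [9] and [11]. Afterwards, for an analysis under the Kurdyka–Łojasiewicz property, they bound the squared step length by a multiple of $R_t-R_{t+M+1}$ [7, Proposition 5.1]. The inequality $g_k\le Kg_{k+1}$ in our Lemma 3 appears in the proof of that proposition, with the same constant, and we do not claim it as new.

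Our Lemma 2 is the standard comparison inequality for a proximal gradient step (see [3], [10]). Hager, Phan, and Zhang [6] combine a form of it with the acceptance test to obtain rates for convex $f$, taking the theorem of [12] as an input.

Our contribution is to keep the comparison point $\mathbf{z}$ free while passing through a whole window of $M+1$ iterations. This gives (4), which implies criticality directly. Table I shows what is saved. All four proofs bound the parameter $\alpha$, and those in [1] and [7] address settings more general than that of [12]. For a globally Lipschitz gradient, one could shorten [7] by proving its Proposition 5.1 first. The resulting proof would still need the last two rows of the table.

**TABLE I.** Ingredients of proofs of the convergence theorem.

| Ingredient | [12] | [1] | [7] | Here |
|---|---|---|---|---|
| Limits along a sequence of maximizing indices | yes | yes | yes | no |
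| Induction on limits at the indices $\ell(t)-j$ | yes | no | yes | no |
| Regularity of the gradient mapping | no | yes | no | no |
| Proof that the steps vanish | yes | yes | yes | no |
| Limit in the optimality condition for (2) | yes | yes | yes | no |

### D. Outline of the Paper

Section II specifies the algorithm and states the theorem. Section III records two further consequences of (4), and Section IV concludes. The complete proof is in the Appendix, and relies on none of the results discussed above.

## II. The Algorithm and Its Convergence

### A. The SpaRSA Framework

Fix $\eta>1$, $\sigma\in(0,1)$, an integer $M\ge0$, bounds $0<\alpha_{\min}<\alpha_{\max}$, and a starting point $\mathbf{x}^0$. Iteration $t=0,1,2,\dots$ proceeds as follows.

**Algorithm** *SpaRSA*

1. pick any $\alpha\in[\alpha_{\min},\alpha_{\max}]$;
2. compute $\mathbf{x}^+$ from (2) with $\mathbf{x}=\mathbf{x}^t$;
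3. if $\mathbf{x}^+$ fails the test (6) below, replace $\alpha$ by $\eta\alpha$ and return to line 2;
4. set $\mathbf{x}^{t+1}=\mathbf{x}^+$ and $\alpha_t=\alpha$.

The choice in line 1 is usually a safeguarded Barzilai–Borwein value [2], but it plays no role in the proof. We omit the stopping rule, since the theorem concerns the infinite sequence. When $c$ is convex and finite valued, the objective in (2) is continuous and strongly convex, so $\mathbf{x}^+$ exists and is unique.

### B. Acceptance Criterion

The candidate is accepted when

$$\phi(\mathbf{x}^+)\le R_t-\frac{\sigma}{2}\,\alpha\,\|\mathbf{x}^+-\mathbf{x}^t\|^2. \tag{6}$$

This is condition (22) of [12]. As in the analysis given there, $\alpha$ is the value that produced the candidate.

### C. Convergence

A point $\bar{\mathbf{x}}$ is called *critical* for (1) if

$$0\in\nabla f(\bar{\mathbf{x}})+\tau\,\partial c(\bar{\mathbf{x}}), \tag{7}$$

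where $\partial c$ is the subdifferential of convex analysis. If $f$ is also convex, the critical points are exactly the global minimizers of $\phi$. The following is Theorem 1 of [12].

*Theorem 1:* Let $\nabla f$ be Lipschitz continuous on $\mathbb{R}^n$, let $c$ be convex and finite valued, and let $\phi$ be bounded below. Then every accumulation point of the sequence $\{\mathbf{x}^t\}$ generated by SpaRSA with the test (6) is critical.

The proof is given in the Appendix. With $\gamma$ denoting a Lipschitz constant of $\nabla f$, it uses the constants

$$\bar\alpha=\max\Big\{\alpha_{\max},\frac{\eta\gamma}{1-\sigma}\Big\},\qquad C=\frac{\bar\alpha+\gamma}{2},\qquad K=1+\frac{\gamma}{\sigma\alpha_{\min}}. \tag{8}$$

## III. Further Consequences

Nothing in this section is needed for Theorem 1.

### A. Objective Values and Steps

Under the hypotheses of Theorem 1, the choice $\mathbf{z}=\mathbf{x}^t$ in (4) gives

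$$0\le R_t-\phi(\mathbf{x}^t)\le K^{M+1}(R_t-R_{t+M+1})\to0.$$

Hence $\phi(\mathbf{x}^t)$ converges to the limit of $R_t$. The test (6) and $\alpha_t\ge\alpha_{\min}$ then force $\mathbf{x}^{t+1}-\mathbf{x}^t\to0$. These are the two assertions of [12, Lemma 4], obtained here without uniform continuity and without bounded iterates.

### B. Nonconvex Regularizers

Keep the assumptions that $\nabla f$ is Lipschitz and $\phi$ is bounded below. Let $c:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be merely lower semicontinuous, with $c(\mathbf{x}^0)<\infty$, and suppose that each subproblem (2) has a global minimizer, which the algorithm uses.

Lemmas 2 and 3 do not use convexity, and the limit leading to (5) needs only $\phi(\bar{\mathbf{x}})\le\liminf_j\phi(\mathbf{x}^{t_j})$. Thus (5) still holds at every accumulation point. This covers the $\ell_0$ regularizer, for example. Stationarity of accumulation points for nonconvex regularizers is already known from [7].

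## IV. Concluding Remarks

We have proved the convergence theorem for SpaRSA, with its original hypotheses, from a single estimate on objective values. The constant $K^{M+1}$ in that estimate grows exponentially with the memory $M$. This is harmless for the theorem, but (4) should not be read as a prediction of practical speed.

## Appendix

This appendix proves Theorem 1 by way of two short lemmas. The hypotheses of the theorem are in force, and $\bar\alpha$, $C$, and $K$ are given by (8). Integrating $\nabla f$ along the segment from $\mathbf{x}$ to $\mathbf{z}$ gives the familiar bound

$$\big|f(\mathbf{z})-f(\mathbf{x})-(\mathbf{z}-\mathbf{x})^T\nabla f(\mathbf{x})\big|\le\frac{\gamma}{2}\|\mathbf{z}-\mathbf{x}\|^2. \tag{9}$$

The first lemma compares a candidate with an arbitrary point.

*Lemma 2:* If $\mathbf{x}^+$ solves (2), then for every $\mathbf{z}$,

$$\phi(\mathbf{x}^+)+\frac{\alpha-\gamma}{2}\|\mathbf{x}^+-\mathbf{x}\|^2\le\phi(\mathbf{z})+\frac{\alpha+\gamma}{2}\|\mathbf{z}-\mathbf{x}\|^2. \tag{10}$$

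Moreover, each iteration of SpaRSA ends after finitely many trials, with $\alpha_{\min}\le\alpha_t\le\bar\alpha$.

*Proof:* Let $Q(\mathbf{z})$ be $f(\mathbf{x})$ plus the objective in (2). By (9), the left side of (10) is at most $Q(\mathbf{x}^+)$, and the right side is at least $Q(\mathbf{z})$. Since $Q(\mathbf{x}^+)\le Q(\mathbf{z})$, (10) follows.

For $\mathbf{z}=\mathbf{x}=\mathbf{x}^t$, the right side of (10) is $\phi(\mathbf{x}^t)\le R_t$, so (6) holds whenever $\alpha-\gamma\ge\sigma\alpha$. Thus only values $\alpha<\gamma/(1-\sigma)$ can be rejected, and $\alpha_t$ is either the first trial value or $\eta$ times a rejected one. ∎

The second lemma carries this comparison through one window.

*Lemma 3:* The sequence $\{R_t\}$ is nonincreasing, and (4) holds for all $t$ and $\mathbf{z}$.

*Proof:* By (6) we have $\phi(\mathbf{x}^{t+1})\le R_t$, and hence $R_{t+1}\le R_t$.

Fix $t$, and for $k\ge t$ put $g_k=R_t-\phi(\mathbf{x}^k)$. Applying (10) with $0<\alpha_k\le\bar\alpha$, we obtain for every $\mathbf{z}$

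$$R_t-\phi(\mathbf{z})-C\|\mathbf{z}-\mathbf{x}^k\|^2\ \le\ g_{k+1}+\frac{\gamma}{2}\|\mathbf{x}^{k+1}-\mathbf{x}^k\|^2\ \le\ K g_{k+1}. \tag{11}$$

The second inequality holds because (6) and $R_k\le R_t$ give $\frac{\sigma\alpha_{\min}}{2}\|\mathbf{x}^{k+1}-\mathbf{x}^k\|^2\le g_{k+1}$.

For $\mathbf{z}=\mathbf{x}^k$, (11) reads $g_k\le Kg_{k+1}$. Using (11) with an arbitrary $\mathbf{z}$ at $k=t$, and this special case at each later $k$, we get

$$R_t-\phi(\mathbf{z})-C\|\mathbf{z}-\mathbf{x}^t\|^2\le Kg_{t+1}\le K^2g_{t+2}\le\cdots\le K^{M+1}g_{t+M+1}.$$

By (3), one of $g_{t+1},\dots,g_{t+M+1}$ equals $R_t-R_{t+M+1}$. This number is nonnegative and $K\ge1$, so (4) follows. ∎

The theorem follows by taking a limit in (4).

*Proof (Theorem 1):* The sequence $\{R_t\}$ is nonincreasing and bounded below, so $R_t-R_{t+M+1}\to0$. Suppose that $\mathbf{x}^{t_j}\to\bar{\mathbf{x}}$. The function $\phi$ is continuous, since a finite convex function on $\mathbb{R}^n$ is continuous. Using $\phi(\mathbf{x}^t)\le R_t$ in (4) and letting $t=t_j\to\infty$, we obtain (5).

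It remains to write down the first-order condition for (5). For any $\mathbf{y}$, put $\mathbf{z}=\bar{\mathbf{x}}+s(\mathbf{y}-\bar{\mathbf{x}})$ with $0<s\le1$. Convexity gives $c(\mathbf{z})-c(\bar{\mathbf{x}})\le s\,(c(\mathbf{y})-c(\bar{\mathbf{x}}))$. Substituting in (5), dividing by $s$, and letting $s\downarrow0$ yields

$$0\le(\mathbf{y}-\bar{\mathbf{x}})^T\nabla f(\bar{\mathbf{x}})+\tau\,c(\mathbf{y})-\tau\,c(\bar{\mathbf{x}}).$$

Since $\mathbf{y}$ is arbitrary, this is (7). ∎

## References

[1] B. Azmi and M. Bernreuther, "On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems," arXiv:2303.01878, 2023.

[2] J. Barzilai and J. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, pp. 183–202, 2009.

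[4] Y.-H. Dai, "On the nonmonotone line search," *Journal of Optimization Theory and Applications*, vol. 112, pp. 315–330, 2002.

[5] L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM Journal on Numerical Analysis*, vol. 23, pp. 707–716, 1986.

[6] W. Hager, D. Phan, and H. Zhang, "Gradient-based methods for sparse recovery," *SIAM Journal on Imaging Sciences*, vol. 4, pp. 146–165, 2011.

[7] X. Jia and K. Wang, "Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property," arXiv:2612.50481, January 2027.

[8] C. Kanzow and P. Mehlitz, "Convergence properties of monotone and nonmonotone proximal gradient methods revisited," *Journal of Optimization Theory and Applications*, vol. 195, pp. 624–646, 2022.

[9] P. Liu, B. Mordukhovich, and H. Shen, "Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization," arXiv:2612.26320, 2026.

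[10] Y. Nesterov, "Gradient methods for minimizing composite objective function," CORE Discussion Paper 2007/76, Catholic University of Louvain, 2007.

[11] Y. Qian, T. Tao, S. Pan, and H. Qi, "GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property," arXiv:2504.11385, 2025.

[12] S. Wright, R. Nowak, and M. Figueiredo, "Sparse reconstruction by separable approximation," *IEEE Transactions on Signal Processing*, vol. 57, pp. 2479–2493, 2009.
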